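# The Sharp Smoothness Threshold for Non-Smooth Semiparametric Estimators with a Concordant First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-step estimators that insert a nonparametric fit into a discontinuous moment function, without sample splitting. When the criterion has mean-square continuity exponent $s\le 1/2$, the theory of Chen, Linton and Van Keilegom requires a nuisance function of $d$ variables to have more than $d/(2s)$ derivatives. Keeping their linearization, rate and central limit conditions, we lower this to $d/(2s)-d/2$. For ordinary indicator criteria the requirement falls from $d$ to $d/2$.

We assume i.i.d. data and a criterion that depends on a scalar fitted value, has locally bounded increments, and obeys a conditional form of their continuity condition. The first step must be *concordant*. This order property holds for penalized least squares and, with fixed tie-breaking, for quantile regression, over arbitrary function classes. Under these assumptions the new threshold is exact. For $s=1/2$ we also treat growing sieves and profiling, and we work out a hit rate example.

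## 1 Introduction

This note asks how smooth a nuisance function must be when its estimate appears inside a discontinuous moment function and both steps use the same sample. The question arises with hit rates, distribution functions of residuals, and quantile restrictions.

The standard answer is due to Chen, Linton and Van Keilegom (2002, 2003), henceforth CLV, who built on Pakes and Pollard (1989), Andrews (1994) and Newey (1994). We use the numbering of their 2002 version. Their Theorem 2 derives asymptotic normality from stochastic equicontinuity. Their Theorem 3 verifies equicontinuity when the nuisance class $\mathcal H$ satisfies
$$\int_0^1\sqrt{\log N(\varepsilon^{1/s},\mathcal H,\|\cdot\|_\infty)}\,d\varepsilon<\infty, \tag{1}$$
where $s$ is the $L_2$ continuity exponent of the criterion. For a Hölder class of order $\alpha$ in $d$ variables, this means $\alpha>d/(2s)$. An indicator typically has $s=1/2$ and so needs $\alpha>d$, twice the smoothness needed for a first-step rate of $o_p(n^{-1/4})$. A better uniform bound cannot close this gap, because subgraphs of Hölder functions are not a Donsker class when $\alpha\le d$ [Dudley (1982)].

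Other work avoids the difficulty in three ways. One is to change the estimator, by cross-fitting [Chernozhukov et al. (2018)] or by higher-order corrections, which can reach still lower smoothness [Zhang, Liu and Zhang (2026)]. A second is to expand a particular first step. Portnoy (1986) and Mammen (1996) did so for residuals of linear models with $p$ regressors, where $p^2\asymp n$ is critical. Cattaneo and Jansson (2018) did so for kernel estimators, including a hit rate. A third is algorithmic stability [Chen, Syrgkanis and Austern (2022)]. For an indicator moment, their condition asks that replacing one observation change the indicator at a fresh point with probability $o(1/n)$. This already fails for the mean of a normal sample. Some condition beyond a convergence rate is unavoidable; see Escanciano and Gazzei (2026).

We keep CLV's estimator and use an order property of the map from responses to fitted values, which we call concordance. Exact minimizers of the usual regression losses have this property, whether or not the class or the penalty is convex. For concordant first steps, and criteria satisfying the boundedness and continuity condition C($s$) below, Theorem 1 replaces the exponent $1/s$ in (1) by $1/s-1$, with a logarithmic weight when $s=1/2$. Theorem 2 shows that the resulting Hölder threshold is exact, and that CLV's threshold is exact for unrestricted first steps. For $s=1/2$, Theorem 3 removes the fixed class $\mathcal H$. The main tool is an exponential inequality for sums evaluated at in-sample fitted values. We know of no earlier version of this inequality or of the threshold.

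Section 2 describes the estimators. Section 3 gives the distribution theory, and Section 4 the empirical process results behind it. Section 5 treats the hit rate. Proofs are in the Appendix.

## 2 A General Class of Estimators

The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P$. Each contains a real response $Y_i$, a covariate vector $X_i$, and possibly other variables. Let $\Theta\subset\mathbb R^k$ be compact, and let $m(z,\theta,u)$ take values in $\mathbb R^l$, $l\ge k$. For a real function $h$ put
$$M(\theta,h)=E\,m(Z,\theta,h(X)),\qquad M_n(\theta,h)=\frac1n\sum_{i=1}^n m(Z_i,\theta,h(X_i)).$$
The true values satisfy $M(\theta_o,h_o)=0$ and $\theta_o\in\operatorname{int}\Theta$. Given a first step $\hat h$, the estimator $\hat\theta$ approximately minimizes $\|M_n(\theta,\hat h)\|$.

We write $P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(P_n-P)$, $\|\cdot\|_n$ for the $L_2(P_n)$ norm, and $[u]_c=\max\{-c,\min\{u,c\}\}$. Covering and bracketing numbers are $N$ and $N_{[\,]}$, and covering balls have centres in the set. The Hölder ball of order $\alpha$ and radius $K$ is $C_K^\alpha([0,1]^d)$. A *half-line* is a set $(-\infty,t]$ or $(t,\infty)$.

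Estimators and suprema are assumed measurable. Conditions given $X$ hold for every value of $X$ under a fixed regular conditional law. The letter $C$ denotes constants that may change from line to line.

**Definition 1:** A map $U:\mathbb R^n\to\mathbb R^n$ is *concordant* if, whenever $y\ne y'$, there is an index $i$ with
$$y_i\ne y_i'\quad\text{and}\quad (y_i-y_i')\{U_i(y)-U_i(y')\}\ge0 .$$
An estimator $\hat h$ computed from $(X_i,Y_i)_{i\le n}$ is concordant if, for each value of the covariates, the map from $(Y_i)_{i\le n}$ to $(\hat h(X_i))_{i\le n}$ is concordant.

These maps are the $P_0$-functions of Moré and Rheinboldt (1973). Applying a nondecreasing function to each coordinate of $U$ preserves the property. In particular we may shift, clip or round the fitted values.

**Lemma 1.** *Suppose that, for every response vector $y$, $\hat h$ minimizes*
$$\sum_{i=1}^n\ell_i(y_i,h(X_i))+\operatorname{pen}(h)$$
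*over a class $\mathcal H_n$. The class, the real-valued penalty and the losses may depend on the covariates. Suppose that*
$$\ell_i(t',u')-\ell_i(t',u)\le\ell_i(t,u')-\ell_i(t,u)\qquad\text{for } t<t',\ u<u'. \tag{2}$$
*If (2) is always strict, or if $\hat h$ is the least minimizer in a fixed total order on $\mathcal H_n$, then $\hat h$ is concordant.*

**Remark 1:** (i) Every convex function of $t-u$ satisfies (2), including the quantile and Huber losses. Squared error and canonical exponential family likelihoods satisfy it strictly. The lemma therefore covers series, spline, lasso, best subset and shape-constrained fits, and global minimizers over neural networks.

(ii) A linear smoother $U(y)=DWy$, with $D$ positive diagonal and $W$ positive semidefinite, is concordant because $(y-y')^\top W(y-y')\ge0$. An example is the Nadaraya–Watson estimator with a Gaussian kernel.

The criterion enters our conditions through its increment
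$$g(z,\theta,v)=m(z,\theta,h_o(x)+v)-m(z,\theta_o,h_o(x)).$$
We state the continuity condition for a general pseudo-metric space $(\mathcal T,d_{\mathcal T})$ in place of $\Theta$. For vector-valued $g$ it is imposed on each coordinate.

**Definition 2:** Let $0<s\le1/2$. A function $g(z,\tau,v)$ satisfies *condition C($s$)* if there are $c\in(0,1]$ and $K\ge 1$ such that $|g|\le K$ for $\tau\in\mathcal T$, $|v|\le c$, and the oscillation
$$\omega_\delta(z,\tau,v)=\sup\{|g(z,\tau',v')-g(z,\tau,v)|:\ d_{\mathcal T}(\tau,\tau')\le\delta,\ |v'-v|\le\delta,\ |v'|\le c\}$$
satisfies
$$E[\omega_\delta(Z,\tau,v)1\{Y\in A\}\mid X]\le K\delta^{2s}\,P(Y\in A\mid X) \tag{3}$$
for all $\delta>0$, $\tau\in\mathcal T$, $|v|\le c$ and all half-lines $A$.

Adding (3) over two complementary half-lines gives it for $A=\mathbb R$. For an indicator, $\omega_\delta^2=\omega_\delta$, so the unconditional form of (3) is CLV's $L_2$ condition with the same $s$.

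As an example, $1\{Y\le h_o(X)+v\}$ satisfies C($s$) if the conditional distribution function of $Y$ is uniformly Hölder of order $2s$ and stays away from $0$ and $1$ on $[h_o(X)-c,h_o(X)+c]$. The reason is that every half-line meeting this interval has conditional probability bounded away from zero. A bounded conditional density gives $s=1/2$.

## 3 The Distribution Theory

### 3.1 Asymptotic Normality

**Theorem 1.** *Suppose that $h_o$ and $\hat h$ do not depend on $\theta$, that $\hat\theta-\theta_o=o_p(1)$ and $\|\hat h-h_o\|_\infty=o_p(1)$, and that:*

1. *$\|M_n(\hat\theta,\hat h)\|\le\inf_{\|\theta-\theta_o\|\le t_n}\|M_n(\theta,\hat h)\|+o_p(n^{-1/2})$ for some $t_n$ with $\sqrt n\,t_n\to\infty$.*

2. *$M(\cdot,h_o)$ has a derivative $\Gamma_1$ of full column rank at $\theta_o$.*

3. *There are linear maps $\Gamma_2(\theta)$ and constants $c_0,c_1\ge0$, $\epsilon,\epsilon_1\in(0,1]$ such that, near $(\theta_o,h_o)$,*
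$$\|M(\theta,h)-M(\theta,h_o)-\Gamma_2(\theta)[h-h_o]\|\le c_0\|h-h_o\|_\infty^{1+\epsilon},$$
$$\|\{\Gamma_2(\theta)-\Gamma_2(\theta_o)\}[h-h_o]\|\le c_1\|\theta-\theta_o\|\,\|h-h_o\|_\infty^{\epsilon_1}.$$
*Moreover $c_0\|\hat h-h_o\|_\infty^{1+\epsilon}=o_p(n^{-1/2})$.*

4. *$\sqrt n\{M_n(\theta_o,h_o)+\Gamma_2(\theta_o)[\hat h-h_o]\}\Longrightarrow\mathcal N[0,V]$.*

5. *$g$ satisfies C($s$), and $\hat h$ is concordant.*

6. *$h_o\in\mathcal H$ and $P(\hat h\in\mathcal H)\to1$ for a class $\mathcal H$ with*
$$\int_0^1\sqrt{\log N(\varepsilon^{1/s-1},\mathcal H,\|\cdot\|_\infty)}\,d\varepsilon<\infty . \tag{4}$$
*When $s=1/2$, the integrand in (4) is multiplied by $\log(e/\varepsilon)$.*

*Then*
$$\sqrt n(\hat\theta-\theta_o)\Longrightarrow\mathcal N\big[0,(\Gamma_1^\top\Gamma_1)^{-1}\Gamma_1^\top V\Gamma_1(\Gamma_1^\top\Gamma_1)^{-1}\big]. \tag{5}$$

**Remark 2:** (i) Conditions 1–4 are the hypotheses of CLV's Theorem 2 other than equicontinuity, in the supremum norm. The requirement $\sqrt n\,t_n\to\infty$ is implicit in their proof.

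(ii) The Hölder ball has $\log N(\varepsilon)\le C\varepsilon^{-d/\alpha}$. Hence (4) holds when
$$\alpha>\frac d{2s}-\frac d2 .$$
For $s=1/2$ this is $\alpha>d/2$, which is what CLV require of a Lipschitz criterion.

(iii) Conditions 5 and 6 are used only to obtain equicontinuity, which is additive in $m$. One may therefore add to $m$ any term covered by CLV's Theorem 3, such as an unbounded Lipschitz term with a square-integrable coefficient. Conditions 1–4 then refer to the sum.

The threshold cannot be lowered, and concordance cannot be dropped.

**Theorem 2.** *Let $0<s\le1/2$, $d\ge1$ and $\mathcal H=C_1^\alpha([0,1]^d)$.*

*(i) Let $0<\alpha\le\alpha^*=d/(2s)-d/2$. There are a law $P$, an indicator criterion, and an estimator $\hat h\in\mathcal H$ of the kind in Lemma 1, such that every hypothesis of Theorem 1 other than (4) holds and (5) fails.*

*(ii) Let $0<\alpha\le\alpha^*=d/(2s)$. There is an example with $\hat h\in\mathcal H$ in which every hypothesis other than (4) and concordance holds and (5) fails.*

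*In both cases $\|\hat h-h_o\|_\infty=O\big((n^{-1/2}\log n)^{\alpha^*/d}\big)$.*

This rate is $o(n^{-1/4})$ except in case (i) with $s=1/2$.

### 3.2 Sieves and Profiling

For $s=1/2$ we can do without a fixed class and without uniform consistency. In this subsection $h_o$ and $\hat h$ may depend on $\theta$. Put
$$v_i(\theta)=\hat h(X_i,\theta)-h_o(X_i,\theta),\qquad g(z,\theta,v)=m(z,\theta,h_o(x,\theta)+v)-m(z,\theta_o,h_o(x,\theta_o)),$$
and let $\mu(x,\theta,v)=E[g(Z,\theta,v)\mid X=x]$. With $F(\cdot\mid x)$ the conditional distribution function of $Y$, define the centred ranks
$$R_i=F(Y_i\mid X_i)+F(Y_i-\mid X_i)-1\in[-1,1].$$
Call a random function $r_n(\theta)$ *negligible* if, for every $\delta_n\to0$,
$$\sup_{\|\theta-\theta_o\|\le\delta_n}\frac{\|r_n(\theta)\|}{n^{-1/2}+\|\theta-\theta_o\|}=o_p(1).$$

**Theorem 3.** *Suppose that $\hat\theta$ is consistent and satisfies condition 1 of Theorem 1, and that for some $\epsilon\in(0,1]$:*

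1. *$g$ satisfies C($1/2$), and $\|g(z,\theta,v)\|\le K(1+|v|^{1+\epsilon})$ for all $v\in\mathbb R$.*

2. *There are bounded functions $G$ and $a$, with $\Gamma_1=EG(X)$ of full column rank, such that for $|v|\le c$,*
$$\|\mu(x,\theta,v)-G(x)(\theta-\theta_o)-a(x)v\|\le K(\|\theta-\theta_o\|+|v|)^{1+\epsilon}.$$

3. *Given the covariates, there are concordant maps $U^1,\dots,U^{N_n}$ of the responses, with $N_n$ nonrandom and $\log N_n=o(n^{1/4})$, such that*
$$\sup_\theta\min_r\max_i|v_i(\theta)-U_i^r|=o_p(n^{-1/2}).$$

4. *$\sup_\theta\sum_i|v_i(\theta)|^{1+\epsilon}$ and $\sup_\theta|\sum_iR_iv_i(\theta)|$ are $o_p(\sqrt n)$.*

5. *With $A_n(\theta)=n^{-1}\sum_ia(X_i)v_i(\theta)$, the difference $A_n(\theta)-A_n(\theta_o)$ is negligible, and*
$$\sqrt n\{M_n(\theta_o,h_o)+A_n(\theta_o)\}\Longrightarrow\mathcal N[0,V].$$

*Then (5) holds.*

**Remark 3:** (i) Condition 3 holds with $N_n=1$ for a concordant estimator without profiling. It also permits any data-driven choice among $N_n$ such estimators, for instance by cross-validation. With profiling, it holds if each $\hat h(\cdot,\theta)$ is concordant and the $v_i$ are Lipschitz in $\theta$ with a constant polynomial in $n$.

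(ii) The second sum in condition 4 is linear in the fit. It is a rank version of the covariance penalty in Efron (2004).

### 3.3 A formula for the asymptotic variance

For least squares, the first-step conditions of Theorem 3 follow from the entropy bound ordinarily used to obtain a rate.

**Corollary 1.** *Let $Y=h_o(X)+e$, with $E[\exp(te)\mid X]\le\exp(Kt^2)$ for all real $t$. Suppose that conditions 1 and 2 of Theorem 3 hold and that $E\|m(Z,\theta_o,h_o(X))\|^2<\infty$. Let $\hat h$ be a least squares fit over $\mathcal G_n+\mathcal L_n$, where $\mathcal G_n$ is any nonrandom class and $\mathcal L_n$ a nonrandom linear space. Suppose that, for some $\delta_n$ with $n^{-1/2}\le\delta_n=o(n^{-1/4})$:*

1. *$\dim\mathcal L_n\le n\delta_n^2$, and $\int_0^{\delta_n}\sqrt{\log N(\varepsilon,\mathcal G_n,\|\cdot\|_n)}\,d\varepsilon\le\sqrt n\,\delta_n^2$ almost surely.*

2. *Some $h_n\in\mathcal G_n+\mathcal L_n$ has $\|h_n-h_o\|_\infty\le\delta_n$, and some $a_n$ with coordinates in $\mathcal L_n$ has $\|a_n-a\|_{L_2(P)}=O(n^{-1/4})$.*

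*Then every consistent $\hat\theta$ satisfying condition 1 of Theorem 1 obeys (5), with*
$$V=\operatorname{var}\{m(Z,\theta_o,h_o(X))+a(X)e\}.$$

The term $a(X)e$ is the correction of Newey (1994).

## 4 Empirical Processes

We use two results from van der Vaart and Wellner (1996, Theorem 2.5.6 and Corollary 2.2.8).

**Lemma VW:** *(a) If $\int_0^\infty\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))}\,d\varepsilon<\infty$, then for every $\delta_n\to0$,*
$$\sup\{|\mathbb G_n(f-f')|:f,f'\in\mathcal F,\ \|f-f'\|_{L_2(P)}\le\delta_n\}=o_p(1).$$
*This applies in particular to a uniformly bounded class with a finite sup-norm entropy integral.*

*(b) A separable process $(W_t)_{t\in T}$ that is sub-Gaussian for a pseudo-metric $\varrho$ satisfies*
$$E\sup_{\varrho(t,t')\le\delta}|W_t-W_{t'}|\le C\int_0^\delta\sqrt{\log N(\varepsilon,T,\varrho)}\,d\varepsilon .$$

### 4.1 An exponential inequality

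In this subsection the $Z_i$ are independent but need not have a common law, since the result will be applied conditionally on the covariates. Let $F_i$ be the distribution function of $Y_i$, and let $R_i=F_i(Y_i)+F_i(Y_i-)-1$.

**Theorem 4.** *Let $U=U(Y_1,\dots,Y_n)$ be concordant, with values in $[-\rho,\rho]^n$. Let $f_i(z,u)$ be continuous in $u\in[-\rho,\rho]$, and suppose that:*

1. *For all $u,u'$ and all half-lines $A$,*
$$E\big[|f_i(Z_i,u)-f_i(Z_i,u')|1\{Y_i\in A\}\big]\le L|u-u'|\,P(Y_i\in A). \tag{6}$$

2. *$|f_i|\le b$ and $L\rho\le b$.*

*Put $\bar f_i(z,u)=f_i(z,u)-Ef_i(Z_i,u)$ and $\sigma_i^2(u)=Ef_i(Z_i,u)^2$. Then for $0<\lambda\le1/(14b)$ and $\beta>0$, with probability at least $1-2e^{-\beta}$,*
$$\Big|\sum_i\bar f_i(Z_i,U_i)\Big|\le4L\sum_iR_iU_i+48\lambda\sum_i\{\sigma_i^2(U_i)+L^2U_i^2\}+\frac\beta\lambda . \tag{7}$$

**Remark 4:** The last two terms of (7) form a Bernstein-type bound, as if $U$ were nonrandom. The dependence of $U$ on the data costs only the linear term. Since $L$ is a Lipschitz constant in mean, it stays bounded along steeper and steeper continuous approximations of an indicator satisfying C($1/2$).

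### 4.2 Primitive Conditions for Stochastic Equicontinuity

**Theorem 5.** *Suppose that:*

1. *$g(z,\tau,v)$ satisfies C($s$), and $\int_0^1\sqrt{\log N(\varepsilon^{1/s},\mathcal T,d_{\mathcal T})}\,d\varepsilon<\infty$.*

2. *$\hat h$ is concordant, $\|\hat h-h_o\|_\infty=o_p(1)$, and condition 6 of Theorem 1 holds.*

*Then, with $\hat v=\hat h-h_o$, for every $\delta_n\to0$,*
$$\sup_{d_{\mathcal T}(\tau,\tau')\le\delta_n}\big|\mathbb G_n\{g(\cdot,\tau,\hat v(\cdot))-g(\cdot,\tau',0)\}\big|=o_p(1).$$

**Remark 5:** The condition on $\mathcal T$ is CLV's condition (1). Thus $\tau$ may contain, besides $\theta$, further nuisance functions that satisfy their entropy bound and are estimated in any way.

## 5 An Example

We return to the hit rate considered by CLV. A bond with characteristics $X$ has bid and ask prices $p_L=h_o(X)+e_L$ and $p_U=h_o(X)+e_U$. The function $h_o$ is fitted to the midpoint $Y=h_o(X)+e$, where $e=(e_L+e_U)/2$. The parameter and its estimator are
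$$\theta_o=P\{p_L\le h_o(X)\le p_U\},\qquad\hat\theta=\frac1n\sum_{i=1}^n1\{p_{Li}\le\hat h(X_i)\le p_{Ui}\}.$$
Let $\hat h$ be a least squares fit over $\mathcal G_n+\mathbb R$, so that the intercept is free.

**Proposition 1.** *Suppose that:*

1. *$(e_L,e_U)$ is independent of $X$, has Lipschitz marginal densities $f_L,f_U$, and satisfies $0\le e_U-e_L\le B$ for some $B>0$.*

2. *$e$ is centred and sub-Gaussian, with $P(e>B)>0$ and $P(e<-B)>0$.*

3. *One of the following holds:*

   *(a) $X\in[0,1]^d$ and $h_o\in\mathcal G_n=C_K^\alpha([0,1]^d)$, with $\alpha>d/2$;*

   *(b) $X$ is scalar and $h_o\in\mathcal G_n$, the class of nonincreasing functions with values in $[0,1]$;*

   *(c) the $\mathcal G_n$ are VC-subgraph classes bounded by a common constant, their indices satisfy $k_n\log n=o(\sqrt n)$, and $\inf_{h\in\mathcal G_n}\|h-h_o\|_\infty=o(n^{-1/4})$.*

*Then $\sqrt n(\hat\theta-\theta_o)\Longrightarrow\mathcal N[0,V]$, where*
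$$V=\operatorname{var}\big(1\{e_L\le0\le e_U\}+\{f_L(0)-f_U(0)\}e\big).$$

CLV treat a scalar covariate with a density bounded away from zero, a twice continuously differentiable $h_o$, and an undersmoothed local linear fit. In case (b) the discount function may be discontinuous, the design is arbitrary, and there is no tuning parameter. Our tail and spread assumptions are stronger than theirs. Their 2002 formula adds the two density terms, whereas the calculation in the Appendix gives their difference.

## 6 Conclusion

For criteria satisfying C($s$), a concordant first step lowers the smoothness required by CLV's theorem by exactly $d/2$ derivatives. The threshold concerns the same-sample plug-in estimator. It is not a lower bound for all estimators of $\theta_o$.

Several cases remain outside our results. Local polynomial kernel fits and local optima of nonconvex problems need not be concordant. We also do not cover unbounded jumps, or two nuisance functions that both violate (1) and enter the same indicator.

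## 7 Appendix

The proofs of Theorems 4 and 5 do not use Theorems 1–3.

**Proof of Lemma 1.** Suppose concordance fails at $y\ne y'$. Let $h,h'$ be the two fits and $u,u'$ their fitted values. Then $(y_i-y_i')(u_i-u_i')<0$ whenever $y_i\ne y_i'$. Adding the two optimality inequalities cancels the penalty and gives
$$0\le\sum_i\{\ell_i(y_i,u_i')-\ell_i(y_i,u_i)+\ell_i(y_i',u_i)-\ell_i(y_i',u_i')\}.$$
Terms with $y_i=y_i'$ vanish, and the others are nonpositive by (2). If (2) is strict, this is a contradiction. Otherwise both optimality inequalities are equalities, so $h$ and $h'$ both minimize both objectives. The tie-breaking rule forces $h=h'$, which is again a contradiction. ∎

**Proof of Theorem 1.** We have
$$M_n(\theta,\hat h)=M_n(\theta_o,h_o)+M(\theta,\hat h)+n^{-1/2}\mathbb G_ng(\cdot,\theta,\hat v(\cdot)).$$
The last term is negligible by Theorem 5 with $\mathcal T=\Theta$, since $g(\cdot,\theta_o,0)=0$. Conditions 2 and 3 then give
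$$M_n(\theta,\hat h)=L_n(\theta)+r_n(\theta),\qquad L_n(\theta)=\mathcal M_n+\Gamma_1(\theta-\theta_o), \tag{8}$$
where $r_n$ is negligible and $\mathcal M_n=M_n(\theta_o,h_o)+\Gamma_2(\theta_o)[\hat h-h_o]$.

The rest is the argument of Pakes and Pollard (1989). By condition 1 and (8) at $\theta_o$, $\|M_n(\hat\theta,\hat h)\|=O_p(n^{-1/2})$. Applying (8) at $\hat\theta$ gives
$$\|\Gamma_1(\hat\theta-\theta_o)\|\le O_p(n^{-1/2})+o_p(1)\|\hat\theta-\theta_o\|,$$
so $\hat\theta-\theta_o=O_p(n^{-1/2})$.

The minimizer of $\|L_n\|$ is $\theta^*=\theta_o-(\Gamma_1^\top\Gamma_1)^{-1}\Gamma_1^\top\mathcal M_n$. With probability tending to one it lies in $\Theta$ and within $t_n$ of $\theta_o$. Hence $\|L_n(\hat\theta)\|\le\|L_n(\theta^*)\|+o_p(n^{-1/2})$. By orthogonality,
$$\|\Gamma_1(\hat\theta-\theta^*)\|^2=\|L_n(\hat\theta)\|^2-\|L_n(\theta^*)\|^2=o_p(n^{-1}).$$
Now (5) follows from condition 4. ∎

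**Proof of Theorem 2.** We prove (i) and then give the changes for (ii). The use of disjoint bumps is classical; see Dudley (1982). The additional task is to choose their heights concordantly.

*The criterion.* Let $X$ and $Y$ be independent and uniform on $[0,1]^d$ and $[0,1]$. Let $h_o=0$ and $\Theta=[0,1]$. Write $\Lambda(t)$ for the distance from $t$ to the nearest even integer.

Put $\eta_j=\eta_1^j$ and $p_j=\eta_j^{2s}$. Let $D_j$ be the least even integer not smaller than $C_1p_j^{-1/2}$, where $C_1\ge2$ is an absolute constant chosen below. Then
$$r_j:=D_j\eta_j\asymp\eta_j^{1-s}=p_j^{\alpha^*/d}.$$
Take $\eta_1$ so small that $p_1\le1/8$ and the intervals $[2r_j,4r_j]$ are disjoint and decreasing.

Define $w(v)=p_j\Lambda(v/\eta_j)$ on $[2r_j,4r_j]$, and $w=0$ elsewhere. The function $w$ is nonnegative and vanishes at the endpoints of these intervals. Since $p_j\min(1,\delta/\eta_j)\le\delta^{2s}$, we have $|w(v)-w(v')|\le|v-v'|^{2s}$ for all $v,v'$. Let
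$$m(z,\theta,v)=1\{\tfrac14+w(v)<y\le\tfrac12+w(v)\}-\theta .$$
All jumps occur at $y\in[1/4,5/8]$, so C($s$) holds.

Here $M(\theta,h)=1/4-\theta$ for every $h$. Let $\hat\theta$ solve $M_n(\theta,\hat h)=0$. Conditions 1–4 of Theorem 1 hold with $\Gamma_2=0$, $c_0=0$ and $V=3/16$, and
$$\sqrt n(\hat\theta-\theta_o)=\sqrt nM_n(\theta_o,h_o)+W_n,\qquad W_n=n^{-1/2}\sum_ig(Z_i,\theta_o,\hat h(X_i)).$$
If $\|\hat h\|_\infty\to0$, only a vanishing fraction of the summands can be nonzero, so $\hat\theta$ is consistent. It remains to construct $\hat h$ with $P(W_n\ge c_2)\to1$ for some $c_2>0$.

*The class.* Choose $j=j(n)$ with $p_j\asymp n^{-1/2}\log n$, and drop the index $j$. Divide $[0,1]^d$ into $\nu^d$ equal cubes, where $\nu=\lfloor c_3p^{-1/d}\rfloor$. Call the concentric cube of half the side length the *core* of a cube. Inside each cube place a rescaled copy of a fixed smooth, compactly supported bump, with values in $[0,1]$ and equal to one on the core.

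Let $\mathcal H_n$ consist of the sums of these bumps with heights $(3D+\kappa)\eta$, where each cube has its own integer $\kappa\in[-D,D]$. These functions are bounded by $4r$, which gives the stated rate. Their Hölder norms are at most $Cr\nu^{\alpha}\le Cr\nu^{\alpha^*}\le Cc_3^{\alpha^*}$. Thus $\mathcal H_n\subset\mathcal H$ for small $c_3$.

*The estimator.* Condition on the covariates, and consider a core containing $N\ge1$ observations. Let $N_0$ and $N_1$ count its responses in $(1/4,1/4+p]$ and $(1/2,1/2+p]$. The core contributes $\Lambda(\kappa)(N_1-N_0)$ to $\sqrt nW_n$.

Let $S_1$ and $S_2$ be the centred counts of its responses above $1/2$ and above $1/2+p$. For a number $\xi\in[0,2]$, put
$$\sigma^2=Np(1-p),\qquad S=\frac{S_1+S_2}{2\sigma}+\xi,\qquad T=\frac{S_1-S_2}\sigma=\frac{N_1-Np}\sigma .$$
Let $\kappa$ be the least minimizer of $(\kappa-S)^2-T\Lambda(\kappa)$ among the integers in $[-D,D]$. For an empty core take $\kappa=-D$.

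After multiplying by $\sigma$ and dropping a term free of $\kappa$, the objective is
$$\sigma(\kappa^2-2\xi\kappa)-S_1\{\kappa+\Lambda(\kappa)\}-S_2\{\kappa-\Lambda(\kappa)\}.$$
Thus $\hat h$ has the form in Lemma 1, with ties broken lexicographically. The loss is zero outside the cores. Inside them it is
$$-1\{y>\tfrac12\}\{\kappa+\Lambda(\kappa)\}-1\{y>\tfrac12+p\}\{\kappa-\Lambda(\kappa)\},\qquad\kappa=u/\eta-3D.$$
It satisfies (2) because both functions $\kappa\pm\Lambda(\kappa)$ are nondecreasing.

*The mean contribution of a core.* By Chernoff's bound, with probability tending to one every core has $N\asymp np$, and hence $\sigma\asymp\sqrt n\,p\asymp\log n$. We work on this event.

For the moment let $\xi$ be uniform on $[0,2]$ and independent of the data, and minimize over all integers. Apart from ties, the minimizer is odd exactly when $\Lambda(S)>(1-T)/2$. Given the data, $\Lambda(S)$ is uniform on $[0,1]$, so this has probability $(1+[T]_1)/2$. Also $E[N_1-N_0\mid N_1]=\sigma T/(1-p)$. The mean contribution is therefore
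$$\frac{\sigma E(T[T]_1)}{2(1-p)}\ge\frac\sigma2P(|T|\ge1)\ge\frac\sigma8$$
for large $n$, by the Berry–Esseen theorem.

The unrestricted minimizer lies within one of $S$, and $ES^2\le C/p$. The restriction $|\kappa|\le D$ thus matters with probability at most $C/C_1^2$, where $C$ is absolute. Since $E(N_1-N_0)^2=2Np$, the Cauchy–Schwarz inequality shows that it changes the mean by at most $\sigma/16$ when $C_1$ is large. Hence some fixed $\xi=\xi(N,j)$ gives a mean of at least $\sigma/16$. We use this value.

*Summing.* The cores are conditionally independent. Their total contribution to $W_n$ has conditional mean at least a positive multiple of $\nu^dp\asymp1$, and conditional variance at most $2p$. Given the covariates and the core responses, the remaining summands are independent and centred, each with variance at most $2p$. Chebyshev's inequality gives $P(W_n\ge c_2)\to1$. Consequently $\limsup P(\hat\theta\le\theta_o)<1/2$, and (5) fails.

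*Part (ii).* Take $D_j=2$, so that again $r_j\asymp p_j^{\alpha^*/d}$, and set $\kappa=1\{T>0\}$. The mean contribution of a core is $\sigma E\max(T,0)/(1-p)\ge\sigma/16$ for large $n$. The remaining steps are the same. ∎

**Proof of Theorem 3.** It suffices to establish (8) with $\mathcal M_n=M_n(\theta_o,h_o)+A_n(\theta_o)$. We treat one coordinate of $g$ at a time. A bar denotes centring conditionally on $X$, with the other arguments held fixed.

Choose $\eta=\eta_n$ with $c/\eta$ an integer and $1/n\le\eta=o(n^{-1/2})$, such that the distance in condition 3 is at most $\eta$ with probability tending to one. Let $\Theta_\eta$ be an $\eta$-net of $\Theta$ with $O(n^k)$ points. For $\theta'\in\Theta_\eta$, let $f^\pm_{\theta'}(z,\cdot)$ interpolate linearly the values of
$$\pm g(z,\theta',\cdot)+\omega_{2\eta}(z,\theta',\cdot)$$
on the grid $\eta\mathbb Z\cap[-c,c]$.

By C($1/2$), these functions are bounded by $3K$ and satisfy (6), given the covariates, with $L=5K$. Since $g(\cdot,\theta_o,0)=0$, they also satisfy $\sigma_i^2(u)\le C(\|\theta'-\theta_o\|+|u|+\eta)$.

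Let $\|\theta-\theta'\|\le\eta$, and let $u,v\in[-c,c]$ with $|u-v|\le\eta$. The grid points adjacent to $u$ are within $2\eta$ of $v$. Hence $f^\pm_{\theta'}(z,u)\mp g(z,\theta,v)$ is nonnegative and has conditional mean at most $4K\eta$. It follows that
$$\pm\bar g(z,\theta,v)\le\bar f^\pm_{\theta'}(z,u)+4K\eta .$$

Apply Theorem 4 conditionally to every $f^\pm_{\theta'}$ and every clipped map $[U^r]_c$, with
$$b=5K,\qquad\lambda=n^{-1/4},\qquad\beta=\log(nN_n|\Theta_\eta|)=o(n^{1/4}).$$
The total failure probability is at most $4/n$. So with probability tending to one, for all $\theta$ and with $v_i=v_i(\theta)$,
$$\Big|\sum_i\bar g(Z_i,\theta,[v_i]_c)\Big|\le C\Big\{\Big|\sum_iR_i[v_i]_c\Big|+n^{-1/4}\sum_i|v_i|+n^{3/4}\|\theta-\theta_o\|+n\eta+n^{1/4}\beta\Big\}.$$
Condition 4 and Jensen's inequality give $\sum_i|v_i|=o_p(n^{3/4})$ uniformly in $\theta$. Also $|v-[v]_c|\le c^{-\epsilon}|v|^{1+\epsilon}$. Therefore $n^{-1}\sum_i\bar g(Z_i,\theta,[v_i]_c)$ is negligible.

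By condition 1, $|g(z,\theta,v)-g(z,\theta,[v]_c)|\le C|v|^{1+\epsilon}$. So, up to negligible terms,
$$M_n(\theta,\hat h)-M_n(\theta_o,h_o)=\frac1n\sum_i\mu(X_i,\theta,[v_i]_c)=\Gamma_1(\theta-\theta_o)+A_n(\theta_o).$$
The second equality uses conditions 2, 4 and 5 and the law of large numbers for $G$. This is (8). ∎

**Proof of Corollary 1.** Lemma 1 gives condition 3 of Theorem 3 with $N_n=1$. For condition 4 we use the standard rate argument for least squares [van de Geer (2000)].

Let $\Pi$ be the $L_2(P_n)$ projection onto the orthogonal complement of $\mathcal L_n$. Suppose $h\in\mathcal G_n+\mathcal L_n$ and $\|h-h_n\|_n\le\delta$. Then $h-h_n$ is the sum of an element of $\mathcal L_n$ and a difference of two elements of $\Pi\mathcal G_n$, and both parts have norm at most $\delta$. Projection does not increase covering numbers, and the entropy integral is concave in its upper limit. Lemma VW(b) therefore gives, for $\zeta=e$ or $\zeta=R$ and for $\delta\ge\delta_n$,
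$$E\Big[\sup_{\|h-h_n\|_n\le\delta}|P_n\zeta(h-h_n)|\ \Big|\ X_1,\dots,X_n\Big]\le C\delta\delta_n. \tag{9}$$

Optimality of $\hat h$ implies
$$\|\hat h-h_n\|_n^2\le2P_ne(\hat h-h_n)+2\delta_n\|\hat h-h_n\|_n .$$
By (9) and Markov's inequality, the event $2^{j-1}\delta_n<\|\hat h-h_n\|_n\le2^j\delta_n$ has probability at most $C2^{-j}$ for $j\ge3$. Thus $\|\hat h-h_o\|_n=O_p(\delta_n)$. Another use of (9) gives
$$P_nR(\hat h-h_o)=O_p(\delta_n^2+\delta_n/\sqrt n)=o_p(n^{-1/2}).$$

These bounds give condition 4 when $\epsilon=1$. **Corollary 1 is to be read with $\epsilon=1$ in conditions 1 and 2 of Theorem 3.** For $\epsilon<1$ the same proof applies, by Jensen's inequality, under the stronger requirement $\delta_n^{1+\epsilon}=o(n^{-1/2})$.

Finally, the normal equations give $P_na_n(Y-\hat h)=0$. Hence
$$P_na(\hat h-h_o)=P_nae+P_n(a_n-a)e+P_n(a-a_n)(\hat h-h_o)=P_nae+o_p(n^{-1/2}).$$
Condition 5 follows from the central limit theorem. ∎

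Theorem 4 rests on the next lemma. Its disjointness argument is related to the univalence theorem of Gale and Nikaidô (1965) and to coherency conditions for simultaneous equations [Gouriéroux, Laffont and Monfort (1980)]. For Gaussian shifts, related change-of-measure results appear in Üstünel and Zakai (2000).

**Lemma 2.** *Let $Z_i$ and $U$ be as in Theorem 4. Let $q_i(z,u)\ge0$ be continuous in $u$, with $Eq_i(Z_i,u)=1$ for every $u$. Suppose that*
$$Q_i(t,u)=E[q_i(Z_i,u)1\{Y_i\le t\}]$$
*is nondecreasing in $u$ for every $t$. Then $E\prod_iq_i(Z_i,U_i)\le1$.*

**Proof.** Rounding down to a finite grid preserves concordance. By continuity and Fatou's lemma, we may assume that $U$ takes finitely many values. Conditioning on the responses, we may then replace $q_i$ by $E[q_i(Z_i,u)\mid Y_i]$. This leaves $Q_i$ unchanged, and continuity is not used again.

Take nested finite partitions of $\mathbb R$ into intervals $(a,b]$, with infinite endpoints allowed, that together generate the Borel sets. Fix the $j$th partition, and for each $i$ keep the intervals $I$ with $P(Y_i\in I)>0$. For $y\in I$ put $q_i^j(y,u)=E[q_i(Y_i,u)\mid Y_i\in I]$. Choose a point $y_{i,I}\in I$ for every such pair $(i,I)$.

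For a tuple $\mathbf I=(I_1,\dots,I_n)$ with $I_i=(a_i,b_i]$, let $y_{\mathbf I}=(y_{i,I_i})_{i\le n}$ and $u=U(y_{\mathbf I})$. Define the box
$$B_{\mathbf I}=\prod_i\big(Q_i(a_i,u_i),\,Q_i(b_i,u_i)\big]\subset[0,1]^n .$$

These boxes are disjoint. Indeed, let $\mathbf I\ne\mathbf I'$. After exchanging the tuples if necessary, concordance gives an index $i$ with $b_i\le a_i'$ and $u_i\le u_i'$. Then $Q_i(b_i,u_i)\le Q_i(a_i',u_i')$, so the $i$th sides do not meet. Adding the volumes gives
$$\sum_{\mathbf I}\prod_iP(Y_i\in I_i)\,q_i^j\big(y_{i,I_i},U_i(y_{\mathbf I})\big)\le1 .$$

Now draw the points $y_{i,I}$ independently, each from the law of $Y_i$ given $Y_i\in I$, and take expectations. The result is $E\prod_iq_i^j(Y_i,U_i)\le1$. By martingale convergence, $q_i^j(Y_i,u)\to q_i(Y_i,u)$ almost surely for each of the finitely many $u$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 4.** Drop the index $i$. If $Y'$ is an independent copy of $Y$, then $R=E[\operatorname{sign}(Y-Y')\mid Y]$. By antisymmetry,
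$$ER=0,\qquad E[R1\{Y\le t\}]=-F(t)\{1-F(t)\}. \tag{10}$$

Put $\phi=f+7\lambda f^2$. Since $14\lambda b\le1$, we have $|\phi|\le\frac32|f|$, and $\phi$ satisfies (6) with constant $2L$. For $\Delta=\phi(Z,u)-\phi(Z,u')$,
$$\operatorname{cov}(\Delta,1\{Y\le t\})=\{1-F(t)\}E[\Delta1\{Y\le t\}]-F(t)E[\Delta1\{Y>t\}].$$
This is at most $4L|u-u'|F(t)\{1-F(t)\}$ in absolute value. Define
$$\psi(Z,u)=\phi(Z,u)-E\phi(Z,u)-4LRu .$$
By (10), $E\psi(Z,u)=0$ and $E[\psi(Z,u)1\{Y\le t\}]$ is nondecreasing in $u$. Also $|\lambda\psi|\le7\lambda b\le1/2$. So Lemma 2 applies to $q=1+\lambda\psi$.

We have $\psi^2\le7f^2+7\sigma^2+48L^2u^2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Since $\phi-E\phi=\bar f+7\lambda(f^2-\sigma^2)$, the terms in $f^2$ cancel:
$$\log q\ge\lambda(\bar f-4LRu)-\lambda^2(14\sigma^2+48L^2u^2).$$
Lemma 2 and Markov's inequality give $\sum_i\log q_i(Z_i,U_i)\le\beta$ with probability at least $1-e^{-\beta}$. On this event $\sum_i\bar f_i(Z_i,U_i)$ is at most the right side of (7). The same argument applies to $-f_i$. ∎

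**Proof of Theorem 5.** We may work on the event that $\hat h\in\mathcal H$ and $\|\hat v\|_\infty\le c$. A bar again denotes centring conditionally on $X$. Put $H(r)=\sqrt{\log N(r,\mathcal H,\|\cdot\|_\infty)}$.

*Step 1: reduction to a conditionally centred sum.* The brackets $g(\cdot,\tau,0)\pm\omega_\delta(\cdot,\tau,0)$ have $L_2(P)$ size at most $C\delta^s$. So Lemma VW(a) applies to $\{g(\cdot,\tau,0):\tau\in\mathcal T\}$, and it suffices to treat $\tau'=\tau$.

The function $\mu(x,\tau,v)=E[g(Z,\tau,v)\mid X=x]$ is uniformly Hölder of order $2s$ in $(\tau,v)$. Since $1/(2s)\le1/s-1$, the class
$$\{\mu(\cdot,\tau,[h-h_o]_c):\tau\in\mathcal T,\ h\in\mathcal H\}$$
has a finite sup-norm entropy integral. Lemma VW(a) gives $\sup_\tau|\mathbb G_n\{\mu(\cdot,\tau,\hat v)-\mu(\cdot,\tau,0)\}|=o_p(1)$.

For a function $f(z,v)$ write
$$S_n(f)=n^{-1/2}\sum_i\bar f(Z_i,\hat v(X_i)),\qquad S_n^0(f)=n^{-1/2}\sum_i\bar f(Z_i,0).$$
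With $g_\tau=g(\cdot,\tau,\cdot)$, it remains to show that $\sup_\tau|S_n(g_\tau)-S_n^0(g_\tau)|=o_p(1)$.

*Step 2: links.* Put $\eta_j=c2^{-j}$ and $\rho_j=\eta_j^{1-s}$. Let $\mathcal T_j$ be a minimal $\eta_j$-net of $\mathcal T$, and $\mathcal H_j$ a minimal $\rho_j$-net of $\mathcal H$. The gain over (1) comes from covering $\mathcal H$ at the coarser radius $\rho_j$.

Let $I_j$ denote linear interpolation in $v$ on the grid $\eta_j\mathbb Z\cap[-c,c]$. For $\tau\in\mathcal T_j$, let $\tau^-$ be a nearest point of $\mathcal T_{j-1}$. Let $\mathcal F_j$ consist of the functions
$$I_jg_\tau-I_{j-1}g_{\tau^-}\qquad\text{and}\qquad\Omega_{j,\tau}=I_j\omega_{\eta_j}(\cdot,\tau,\cdot),\qquad\tau\in\mathcal T_j .$$
Each is linear between grid points. At a grid point $v$, its absolute value is at most $\omega_{2\eta_j}(z,\tau,v)$. By (3), every $f\in\mathcal F_j$ therefore satisfies, given the covariates,
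$$|f|\le2K,\qquad\sigma_i^2\le4K^2\eta_j^{2s},\qquad\text{and (6) with } L_j=4K\eta_j^{2s-1}.$$

*Step 3: a bound for one level.* For $f\in\mathcal F_j$ and $h\in\mathcal H_j$, apply Theorem 4 conditionally with
$$U_i=[\hat h(X_i)-h(X_i)]_{\rho_j},\qquad f_i(z,u)=f\big(z,[h(X_i)-h_o(X_i)+u]_c\big).$$
The map $U$ is concordant, and $L_j\rho_j=4K\eta_j^s\le4K$. Take
$$b=4K,\qquad\beta_j=j+\log|\mathcal T_j|+\log|\mathcal H_j|,\qquad\lambda=\min\Big\{\frac1{56K},\ \eta_j^{-s}\sqrt{\beta_j/n}\Big\}.$$
Outside an event of probability at most $4e^{-j}$, (7) holds for all such $f$ and $h$.

Use it for an $h$ within $\rho_j$ of $\hat h$, for which neither clipping has any effect. This gives
$$\max_{f\in\mathcal F_j}|S_n(f)|\le B_j:=C\Big\{\eta_j^{2s-1}\Delta_n(\rho_j)+\eta_j^s\sqrt{\beta_j}+\beta_j/\sqrt n\Big\}, \tag{11}$$
where
$$\Delta_n(\rho)=\sup_{h,h'\in\mathcal H,\ \|h-h'\|_\infty\le\rho}\Big|n^{-1/2}\sum_iR_i(h-h')(X_i)\Big| .$$
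The constant estimator $h_o$ is also concordant. So (11) holds for $S_n^0$ too, outside another event of probability at most $4e^{-j}$.

*Step 4: summability.* Compare the two entropy integrals with sums over the geometric sequence $\varepsilon_j=\eta_j^s$, for which $\eta_j=\varepsilon_j^{1/s}$ and $\rho_j=\varepsilon_j^{1/s-1}$. This gives $\sum_j\eta_j^s\sqrt{\beta_j}<\infty$, and hence $\sum_j\eta_j^{2s}\beta_j<\infty$.

By Hoeffding's inequality and Lemma VW(b),
$$E\Delta_n(\rho_j)\le C\int_0^{\rho_j}H(r)\,dr\le C\sum_{t>j}\rho_tH(\rho_t).$$
Exchanging the order of summation,
$$\sum_j\eta_j^{2s-1}\sup_nE\Delta_n(\rho_j)\le C\sum_t\rho_tH(\rho_t)\sum_{j<t}\eta_j^{2s-1}.$$
If $s<1/2$, the inner sum is at most $C\eta_t^{2s-1}$, so the total is at most $C\sum_t\eta_t^sH(\rho_t)$. If $s=1/2$, the total is at most $C\sum_tt\,\eta_t^sH(\rho_t)$. In both cases it is finite by (4).

Fix $\zeta>0$, and let $J$ be the first index with $\eta_J^{2s}\le\zeta/\sqrt n$. For large $n$ and all $j\le J$ we have $n^{-1/2}\le2\eta_j^{2s}/\zeta$. Consequently
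$$\lim_{j_0\to\infty}\limsup_{n\to\infty}E\sum_{j_0<j\le J}B_j=0. \tag{12}$$

*Step 5: chaining.* Given $\tau$, let $\tau_J$ be a nearest point of $\mathcal T_J$, and set $\tau_{j-1}=\tau_j^-$ recursively. We have $|g_\tau-I_Jg_{\tau_J}|\le\Omega_{J,\tau_J}$, and this envelope has conditional mean at most $K\eta_J^{2s}$. Hence
$$|S_n(g_\tau-I_Jg_{\tau_J})|\le|S_n(\Omega_{J,\tau_J})|+2K\zeta,$$
and likewise for $S_n^0$. Telescope from level $J$ down to a fixed level $j_0$. Outside an event of probability at most $8\sum_{j>j_0}e^{-j}$,
$$\sup_\tau|(S_n-S_n^0)(g_\tau)|\le\max_{\tau\in\mathcal T_{j_0}}|(S_n-S_n^0)(I_{j_0}g_\tau)|+4\sum_{j_0<j\le J}B_j+4K\zeta .$$

For fixed $j_0$, the finitely many functions $\overline{I_{j_0}g_\tau}$ are bounded, conditionally centred, and uniformly Lipschitz in $v$. Condition (4) implies $\int_0^1H(r)\,dr<\infty$. So the first term on the right is $o_p(1)$ by Lemma VW(a). Let $n\to\infty$, then $j_0\to\infty$ using (12), and finally $\zeta\to0$. ∎

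**Proof of Proposition 1.** Take $m(z,\theta,u)=1\{p_L\le u\le p_U\}-\theta$, $\Theta=[-1,2]$ and $c=\min(1,B/2)$. With $I=[v-\delta,v+\delta]\cap[-c,c]$,
$$\omega_\delta(Z,\theta,v)\le\delta+1\{e_L\in I\}+1\{e_U\in I\}.$$
Each of the two events has probability at most $C\delta$ and implies $|e|\le B$. A half-line that meets $[h_o(X)-B,h_o(X)+B]$ has conditional probability at least $\min\{P(e>B),P(e<-B)\}>0$. So C($1/2$) holds, and $g$ is bounded.

Let $F_L,F_U$ be the distribution functions of $e_L,e_U$. Then $\mu(x,\theta,v)=F_L(v)-F_U(v)-\theta$. Condition 2 of Theorem 3 holds with $\epsilon=1$, $G=-1$ and the constant $a=f_L(0)-f_U(0)$. Take $\mathcal L_n=\mathbb R$ and $a_n=a$.

In cases (a), (b) and (c), $\log N(\varepsilon,\mathcal G_n,\|\cdot\|_n)$ is at most $C\varepsilon^{-d/\alpha}$, $C/\varepsilon$ and $Ck_n\log(C/\varepsilon)$ respectively [van der Vaart and Wellner (1996), Theorems 2.7.1, 2.7.5 and 2.6.7]. The conditions of Corollary 1 therefore hold with $\delta_n$ a large multiple of, respectively,
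$$n^{-\alpha/(2\alpha+d)},\qquad n^{-1/3},\qquad\sqrt{k_n\log n/n}+\inf_{h\in\mathcal G_n}\|h-h_o\|_\infty .$$
Each is $o(n^{-1/4})$. Finally $\hat\theta-\theta_o=M_n(\theta_o,\hat h)$. Expansion (8), whose proof does not use consistency of $\hat\theta$, gives the result on taking $\theta=\theta_o$. ∎
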